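# A Short Proof of the Consistency of Sequential Orthogonal Series Estimates and of the Derived Classification Procedures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rutkowski showed that recursive density estimates built from bounded orthonormal functions are weakly and strongly consistent wherever the expansion of the density converges, provided that the number of terms tends to infinity slowly enough. We give a self-contained proof under exactly his conditions. The accumulated error is reset to zero whenever it becomes large, and a telescoping sum shows that the resets are finite in number. No law of large numbers, maximal inequality, martingale theorem, or Kronecker lemma is invoked. Bayes risk consistency follows when the expansions of both class densities converge almost everywhere.**

## I. Introduction

Let $g_0,g_1,\dots$ be a real orthonormal system on a measurable subset $A$ of the line, with

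$$|g_j(x)|\le G_j<\infty,\qquad x\in A, \tag{1}$$

and let $N(n)$ be nonnegative integers satisfying

$$N(n)\to\infty. \tag{2}$$

Write

$$K_i(x,y)=\sum_{j=0}^{N(i)}g_j(x)g_j(y),\qquad S_i=\sum_{j=0}^{N(i)}G_j^2, \tag{3}$$

so that $|K_i(x,y)|\le S_i$. Given independent observations $X_1,X_2,\dots$ with a common density on $A$, Rutkowski [14] estimates that density by

$$\frac1n\sum_{i=1}^nK_i(x,X_i). \tag{4}$$

This is a recursive form of the estimate of Čencov [2], and a counterpart of the kernel estimate of Wolverton and Wagner [15].

The substantial step in the study of (4) is convergence with probability one. In [14] it is referred to the strong law of large numbers, and the version needed is Kolmogorov's variance criterion [11]. The usual proof of that criterion has three stages: a maximal inequality, the convergence of a random series, and Kronecker's lemma. One can instead prove the weighted maximal inequality of Hájek and Rényi [10] (see also Chow [4]) and then show that its bound vanishes in the limit. Another route is the theorem of Robbins and Siegmund [13], which rests on supermartingale convergence. The short proofs of Etemadi [8], Curien [5], and Diskin and Kireeva [6] concern identically distributed summands, whereas the law of $K_i(x,X_i)$ changes with $i$.

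In this note that step is replaced by one elementary inequality, (11) below, whose expectation telescopes. The only probabilistic tools are the formula for the variance of an independent sum and the first Borel–Cantelli lemma. Theorem 1 is the consistency theorem of [14], and Theorem 2 is its consequence for classification.

The argument has two antecedents. Proving convergence by bounding an expected number of oscillations goes back to Doob's upcrossing inequality [7], and counting martingale jumps of a given size is associated with Lépingle [12]. Restarting a recursion and showing that the restarts cease is the device of Chen and Zhu [3] in stochastic approximation. We have not found the direct argument (10)–(12) in the literature. The remaining steps are standard and are written out for completeness: the mean square calculation is of the kind made by Yamato [16], and the passage to the Bayes risk is as in Greblicki [9].

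## II. Pattern Classification Procedures

Consider independent copies $(T_1,X_1),(T_2,X_2),\dots$ of a pair $(T,X)$. The label $T$ equals $k\in\{1,2\}$ with probability $p_k>0$, and $X$ has density $f_k$ on $A$ given $T=k$. Denote by $X_i^k$ the $i$th observation labeled $k$, and by $n_k$ the number of such observations among the first $n$. The class densities are estimated by

$$\hat f_k(x)=\frac1{n_k}\sum_{i=1}^{n_k}K_i(x,X_i^k), \tag{5}$$

with $\hat f_k=0$ when $n_k=0$. Put $b_j^k=\int_Af_k(y)g_j(y)\,dy$.

*Theorem 1:* Let (1) and (2) hold, and let $x\in A$ be a point at which

$$\sum_{j=0}^{N(n)}b_j^kg_j(x)\to f_k(x). \tag{6}$$

Then $E(\hat f_k(x)-f_k(x))^2\to0$ if

$$\frac1{n^2}\sum_{i=1}^nS_i^2\to0, \tag{7}$$

and $\hat f_k(x)\to f_k(x)$ with probability one if

$$\sum_{n=1}^\infty\frac{S_n^2}{n^2}<\infty. \tag{8}$$

*Proof:* Since $p_k>0$, we have $n_k\to\infty$ with probability one. Conditionally on all the labels, $X_1^k,X_2^k,\dots$ are independent with density $f_k$. In particular, this sequence is independent of $n_k$.

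Let $Y_i=K_i(x,X_i^k)$ and $\xi_i=Y_i-EY_i$. The $\xi_i$ are independent, with $E\xi_i=0$ and $E\xi_i^2\le S_i^2$. Put $Z_m=\xi_1+\dots+\xi_m$. On the event $n_k=m\ge1$,

$$\hat f_k(x)-f_k(x)=\frac{Z_m}{m}+\beta_m,\qquad \beta_m=\frac1m\sum_{i=1}^mEY_i-f_k(x). \tag{9}$$

By (6), $EY_i\to f_k(x)$, and so $\beta_m\to0$.

Assume (7). The mean square error equals $Eq(n_k)$, where $q(0)=f_k(x)^2$ and

$$q(m)=\frac1{m^2}\sum_{i=1}^mE\xi_i^2+\beta_m^2\to0 .$$

The sequence $q$ is therefore bounded, and $Eq(n_k)\to0$ by dominated convergence.

Assume (8). By (9) it suffices to show that $Z_m/m\to0$ with probability one. Fix $\varepsilon>0$. We add up the $\xi_m$, but reset the total to zero whenever its modulus exceeds $\varepsilon m$. That is, $W_0=0$ and

$$W_m=\begin{cases}W_{m-1}+\xi_m,&\text{if }|W_{m-1}+\xi_m|\le\varepsilon m,\\ 0,&\text{otherwise.}\end{cases} \tag{10}$$

Let $R_m$ be the indicator of the second case. In both cases

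$$W_m^2+\varepsilon^2m^2R_m\le(W_{m-1}+\xi_m)^2. \tag{11}$$

Since $W_{m-1}$ is a bounded function of $\xi_1,\dots,\xi_{m-1}$, the right side has expectation at most $EW_{m-1}^2+S_m^2$. Put $w_0=0$ and $w_m=EW_m^2/m^2$. Taking expectations in (11), dividing by $m^2$, and using $EW_{m-1}^2/m^2\le w_{m-1}$ gives

$$\varepsilon^2ER_m\le w_{m-1}-w_m+\frac{S_m^2}{m^2}. \tag{12}$$

The differences telescope and $w_m\ge 0$, so

$$\varepsilon^2\sum_{m=1}^\infty ER_m\le\sum_{m=1}^\infty \frac{S_m^2}{m^2}<\infty.$$

Hence, with probability one, there are only finitely many resets. The difference $Z_m-W_m$ changes only at a reset, so it is eventually constant, while $|W_m|\le\varepsilon m$ for every $m$. Thus $\limsup|Z_m|/m\le\varepsilon$ with probability one. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. ∎

We turn to classification. Let

$$D=p_1f_1-p_2f_2,\qquad \hat D=\frac{n_1}{n}\hat f_1-\frac{n_2}{n}\hat f_2. \tag{13}$$

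The Bayes rule chooses class 1 exactly when $D(x)\ge0$, and the empirical rule does so exactly when $\hat D(x)\ge0$. Let $L^*$ be the error probability of the Bayes rule, and let $L_n$ be that of the empirical rule given the first $n$ pairs.

*Theorem 2:* Let (1) and (2) hold, and suppose that (6) holds for $k=1,2$ at almost every $x\in A$. Under (7), $L_n\to L^*$ in mean, and hence in probability. Under (8), $L_n\to L^*$ with probability one.

*Proof:* The argument (10)–(12) used only that the $\xi_i$ are independent and centered, with $E\xi_i^2\le S_i^2$. Applied to $\mathbf 1\{T_i=k\}-p_k$, with $1$ in place of $S_i$, it gives $n_k/n\to p_k$ with probability one. By Theorem 1, for almost every $x$ we then have $\hat D(x)\to D(x)$, in probability under (7) and with probability one under (8).

Let $I_n(x)$ be the indicator that the two rules disagree at $x$. Choosing class 1 at $x$ contributes $p_2f_2(x)$ to the error integral, and choosing class 2 contributes $p_1f_1(x)$. Consequently

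$$L_n-L^*=\int_A|D(x)|\,I_n(x)\,dx,\qquad\text{where }\int_A|D(x)|\,dx\le1. \tag{14}$$

Disagreement forces $|\hat D(x)-D(x)|\ge|D(x)|$. So for almost every $x$ with $D(x)\ne0$, we have $I_n(x)\to0$ in the respective sense.

Under (7), dominated convergence gives $E(L_n-L^*)=\int_A|D(x)|\,EI_n(x)\,dx\to0$. Under (8), Fubini's theorem shows that, with probability one, the integrand in (14) tends to zero for almost every $x$. Dominated convergence then gives $L_n\to L^*$. ∎

As an example, take the Haar system on $[0,1)$. The Haar expansion of every integrable function converges to it almost everywhere [1, theorem 1.6.1], so (6) places no restriction on $f_1$ and $f_2$. We may take $G_0=1$ and $G_j=j^{1/2}$ for $j\ge1$, which gives $S_i\le(N(i)+1)^2$. For $N(n)=\lfloor n^t\rfloor$ with $0<t<1/4$, both (7) and (8) hold. This recovers the density-free result of [14].

## III. Concluding Remarks

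The proofs use neither monotonicity of $N(n)$ nor any property of the real line. They apply unchanged to multivariate observations.

The last section of [14] also displays the decision function

$$\frac1n\sum_{i=1}^n\bigl(\mathbf 1\{T_i=1\}-\mathbf 1\{T_i=2\}\bigr)K_i(x,X_i).$$

In general this differs from (13), because the number of terms depends on the position of an observation in the whole sample rather than within its class. Theorem 2 holds for it as well. Its summands are independent and bounded by $S_i$, and their means tend to $D(x)$ wherever (6) holds for both classes. The proofs above therefore apply, with the nonrandom $n$ in place of $n_k$.

Finally, condition (8) can be weakened in Theorem 2. Put $\Lambda_i=\sup_yK_i(y,y)\le S_i$ and $v_i(x)=EK_i(x,X_i^k)^2$. Orthonormality gives

$$\int_Av_i(x)\,dx=EK_i(X_i^k,X_i^k)\le\Lambda_i .$$

If $\sum_i\Lambda_i/i^2<\infty$, it follows that $\sum_iv_i(x)/i^2<\infty$ for almost every $x$. At each such $x$, (12) holds with $v_m(x)$ in place of $S_m^2$. Under the other hypotheses of Theorem 2, we therefore again obtain $L_n\to L^*$ with probability one. For the Haar system $\Lambda_i\le2N(i)+1$, so the choice $N(n)=\lfloor n^t\rfloor$ is strongly Bayes risk consistent for all densities on $[0,1)$ whenever $0<t<1$.
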